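# Online Value-function Approximation with Only Realizability: Doeblin's Condition and the Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular the transitions of a reinforcement learning (RL) problem must be for an arbitrary realizable class of value functions to suffice for learning. Xie and Jiang (2021) showed that realizability suffices if all next-state laws have bounded density with respect to one distribution, and a dataset from that distribution is supplied. We remove the dataset and let a fraction $\theta$ of every transition be arbitrary. With $A$ actions, the minimax regret on a single trajectory of length $T$ is $T^{\beta+o(1)}$, where
$$\beta=\max\Big\{\frac12,\ \frac{\ln A}{\ln (A/\theta)}\Big\}.$$
The formula holds for *every* family of next-state laws, with $\theta$ the infimum of the admissible fractions. Polynomial learning is therefore possible exactly under Doeblin's condition, $\theta<1$. The upper bound comes from a deterministic auction among the candidate functions. It is logarithmic in their number and needs no resets, mixing, or Markov property. The lower bound holds for stationary MDPs.

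## 1 Introduction

In which environments can we learn from *any* function class that contains the optimal value function? Some restriction is needed: in a deterministic tree, $N$ candidates can require $\Omega(N)$ trials, and we can only afford $\mathrm{poly}\log N$. Xie and Jiang (2021) found a sufficient restriction for batch RL. It asks that $P(\cdot|s,a)\le C\mu$ for all $(s,a)$, where $\mu$ is the state distribution of the data. They pointed out that this is stringent and that no policy may be able to generate such a $\mu$, and they asked for a natural weaker condition.

We answer the online version of this question. The learner follows one trajectory, does not know $\mu$, and faces next-state laws that only satisfy
$$P(E)\le C\mu(E)+\theta\qquad\text{for all sets }E.$$
So a fraction $\theta$ of each transition may be deterministic or adversarial. Treating this fraction as a modeling error would cost regret of order $\theta T$. Its true cost is much smaller:

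| Irregular fraction | Minimax regret |
|---|---|
| $0\le\theta\le 1/A$ | $T^{1/2+o(1)}$ |
| $1/A<\theta<1$ | $T^{\ln A/\ln(A/\theta)+o(1)}$ |
| $\theta=1$ | $T^{1-o(1)}$ |

No other feature of the family of next-state laws affects the exponent (Theorem 2). For $\theta\le1/(2A)$ and values in $[0,1]$, the regret is $\tilde O(\sqrt{CAT\ln N})$, and the dependence on $C$, $A$ and $N$ is also tight.

Our algorithm, **O**nline **V**alue-**F**unction **A**uction (OVFA), lets the candidates bid for control at every step and handicaps those that win often. We describe it in Section 4 and analyze it in Sections 5 and 6. It has two limitations: it enumerates the function class, and it needs upper bounds on $C$ and $\theta$. Section 7 discusses the scope of the classification.

## 2 Related Work

**Realizability in Batch RL.** The case $\theta=0$ of our condition is due to Munos (2003) and is now called pushforward concentrability. It underlies the BVFT algorithm of Xie and Jiang (2021). Ordinary concentrability cannot replace it (Foster et al., 2022; Jia et al., 2024). Later tournaments address policy evaluation under other conditions on a given dataset (Liu et al., 2025; van der Laan et al., 2026).

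**Online RL with General Function Classes.** In episodic problems, realizability suffices under low Bellman rank (Jiang et al., 2017; Dong et al., 2020). We take the use of policy–value pairs from this work. Under coverability, published guarantees add Bellman completeness (Xie et al., 2023) or realizable density ratios (Amortila et al., 2024). The closest result is that of Mhammedi et al. (2024). They use only realizability under coverability or its pushforward version, but need a simulator that returns to earlier states. For average reward, He et al. (2024) assume a form of completeness.

**Non-Markov and Smoothed Environments.** Dong et al. (2022) obtain $T^{4/5}$ regret, plus a distortion term, in non-Markov environments with finitely many agent states. Liu et al. (2026) obtain square-root regret in episodic games with an unobserved opponent. In supervised online learning, the case $\theta=0$ is the smoothed adversary of Haghtalab et al. (2021); Blanchard (2025) treats an unknown $\mu$.

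**Auction Algorithms.** Auctions among hypotheses appear in Baum (1999) and Oesterheld et al. (2023), and handicaps for frequent winners in DeSieno (1988). Our weight update is a relative of EXP4 (Auer et al., 2002). Our price is a shortfall risk measure (Föllmer and Schied, 2002), and our potential is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). The new steps are Lemmas 6 and 7.

**Lower Bounds.** Hiding a reward in a tree is standard (Krishnamurthy et al., 2016). Exponents of a similar shape occur in open-loop planning (Bubeck and Munos, 2010) and in off-policy evaluation under mixing (Hu and Wager, 2023). To embed a tree in an arbitrary family of laws, we use a disjointness argument in the style of Rosenthal (1970).

## 3 Preliminaries

### 3.1 Environments

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a set of $A\ge2$ actions. At step $t$ the learner sees $s_t$, plays $a_t$, and receives a reward $r_t\in[0,1]$ and the next state $s_{t+1}$. Write $h_t=(s_1,a_1,r_1,\dots,s_t)$.

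An *environment* specifies $s_1$ and, for every $t\ge1$, the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$. The marginals of $s_{t+1}$ are its *next-state laws*. These may depend on the whole history, so a "state" is only an observation. The environment is an MDP if the law depends on $(s_t,a_t)$ alone.

### 3.2 Doeblin's Condition

**Assumption 1.** There are $C\ge1$, $\theta\in[0,1)$ and a probability measure $\mu$ such that $P(E)\le C\mu(E)+\theta$ for every next-state law $P$ and every measurable $E$.

Integrating over level sets gives, for every bounded measurable $y\ge0$,
$$\int y\,dP\le C\int y\,d\mu+\theta\sup y. \tag{1}$$

**Definition 1.** The *irregular fraction* of a nonempty family $\mathcal P$ of laws on $\mathcal S$ is
$$\theta(\mathcal P):=\inf_{\omega}\ \sup_{P\in\mathcal P}\ \sup_E\ \big(P(E)-\omega(E)\big),$$
where $\omega$ ranges over finite measures.

The one-step form of *Doeblin's condition* (Doob, 1953) asks for $\mu$ and $b>0$ such that $\mu(E)\le b$ implies $P(E)\le1-b$ for all $P\in\mathcal P$. This is equivalent to $\theta(\mathcal P)<1$. In one direction take $(C,\theta)=(1/b,1-b)$, and in the other take $b=(1-\theta)/(C+1)$.

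Here are three examples.

- Mixtures of $d$ fixed distributions satisfy Assumption 1 with $(C,\theta)=(d,0)$. The mixture component may persist forever, so mixing is not implied.
- If such a transition is replaced by an arbitrary one with probability $\theta$, the assumption holds with $(d,\theta)$.
- If $\mathrm{KL}(P\|\mu)\le I$ for all $P$, it holds for every $\theta>0$ with $C=e^{(I+1)/\theta}$. This is Markov's inequality for $(\ln dP/d\mu)_+$, whose mean under $P$ is at most $I+1$.

In the last two examples the pushforward coefficient can be infinite.

### 3.3 Value-function Approximation

The learner has a class $\mathcal F$ of $N$ *hypotheses*. Each $f\in\mathcal F$ consists of measurable maps $\pi_f:\mathcal S\to\mathcal A$ and $V_f:\mathcal S\to[0,B]$, where $B\ge1$. A candidate $Q$-function gives a hypothesis through its greedy policy and its maximum over actions.

**Definition 2.** The *certified gain* of $f$ is
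$$\rho(f):=\inf_{t,\,h_t}\Big\{\mathbb E\big[r_t+V_f(s_{t+1})\,\big|\,h_t,\ a_t=\pi_f(s_t)\big]-V_f(s_t)\Big\}.$$
Let $\rho^\star:=\max_f\rho(f)$, attained by $f^\star$, and let $\mathrm{Reg}(T):=T\rho^\star-\sum_{t\le T}r_t$.

Following $\pi_f$ for $n$ steps earns at least $n\rho(f)-B$ in expectation, so $\rho^\star\le1$.

Suppose an MDP satisfies the optimality equation $\rho_{\rm opt}+Q^\star(s,a)=\mathbb E[r+\max_{a'}Q^\star(s',a')\mid s,a]$. We call $\mathcal F$ *realizable* if it contains the hypothesis of $Q^\star$. Then $\rho^\star=\rho_{\rm opt}$, and $\mathrm{Reg}$ is the usual regret. More generally, suppose a candidate $Q$-function $f$ has $\|f-Q^\star\|_\infty\le\epsilon_{\mathcal F}$. Then
$$V_f(s)\le Q^\star(s,\pi_f(s))+\epsilon_{\mathcal F}\le\mathbb E[r+V_f(s')\mid s,\pi_f(s)]-\rho_{\rm opt}+2\epsilon_{\mathcal F}, \tag{2}$$
so $\rho^\star\ge\rho_{\rm opt}-2\epsilon_{\mathcal F}$.

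### 3.4 Minimax Regret

For a family $\mathcal P$, define
$$\mathfrak R(\mathcal P,T,N):=\sup_{\mathcal F}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\,\mathrm{Reg}(T).$$
Here $|\mathcal F|\le N$, $B=1$, and all next-state laws of the environment lie in $\mathcal P$. The learner may randomize.

For a distribution $p$ on $\mathcal F$, we write $\langle p,g\rangle=\sum_fp(f)g(f)$. Products and powers of functions on $\mathcal F$ are pointwise.

## 4 Algorithm and the Guarantee

Following one hypothesis for a long time tests that hypothesis alone, which makes the cost linear in $N$. Following a majority tests many at once, but the group that has agreed with all past actions shrinks by a factor $A$ per step. The group must therefore be replenished. Replenishing is harmless if the incoming hypotheses value the current state at least as highly as the outgoing ones, so we hand control to high bidders.

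Fix $m\ge1$ such that
$$\sigma:=1-\theta A^{1/m}>0.$$
The first algorithm tries to earn a given target $\rho$ per step, up to a tolerance $\varepsilon$.

> **Algorithm 1: Auction$(\rho,\varepsilon)$**, for $\rho\in[-1,1]$ and $\varepsilon\in(0,1]$.
>
> Set $L=4B$, $\ \lambda=\frac{\varepsilon}{15C}$, $\ \kappa=\frac{\sigma\lambda^m}{8AL^{m-1}}$, $\ \eta=\frac{\kappa}{4L^2}$, $\ \alpha=\frac{2\kappa}{B}$.
> Start with uniform *weights* $p_0=p_1$ and *handicaps* $c_1=0$. For $t=1,2,\dots$:
>
> 1. Define the *surplus* $u_t(f,s)=(V_f(s)-c_t(f)-\tau_t(s))_+$, where the *price* $\tau_t(s)$ is the unique solution of $\langle p_{t-1},u_t(\cdot,s)^m\rangle=\lambda^m$.
> 2. Play an action $a_t$ that maximizes $\sum_{f:\pi_f(s_t)=a}p_t(f)\,u_t(f,s_t)^m$. The *winners* are the $f$ with $\pi_f(s_t)=a_t$ and $u_t(f,s_t)>0$.
> 3. Give the winners *stakes* $x_t(f)\propto u_t(f,s_t)^{m-1}$, and all others stake $0$. Normalize so that $\langle p_t,x_t\rangle=1$.
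> 4. Set $c_{t+1}=(1-\alpha)c_t+\kappa x_t$.
> 5. Observe $r_t$ and $s_{t+1}$. With $\Delta_t(f)=r_t-\rho+V_f(s_{t+1})-V_f(s_t)$, set $p_{t+1}\propto p_t/(1-\eta x_t\Delta_t)$.

The algorithm only computes the price at $s_t$. The price uses the weights of the previous step, so the whole function $u_{t+1}$ is fixed before $s_{t+1}$ is drawn. We will use that $\lambda\le B$ and $\kappa\le\sigma\lambda/16$, which also gives $\alpha\le1$.

The second algorithm searches for the target. Let
$$\iota=\ln\frac{2NT}{\delta},\qquad \Gamma=\frac{160\,AB\,(60CB)^m\,\iota}{\sigma},$$
and let $n_0$ be the least power of two that is at least $\Gamma$.

> **Algorithm 2: OVFA.** Set $U=1$ and $n=n_0$. Repeat until $T$ steps have been played:
>
> 1. Set $\varepsilon=(\Gamma/n)^{1/(m+1)}$ and $\rho=U-\varepsilon$.
> 2. Run a fresh copy of Auction$(\rho,\varepsilon)$ from the current state for $n$ steps. *Abort* as soon as the sum of $\rho-\varepsilon-r_t$ over this run exceeds $\varepsilon n$.
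> 3. After an abort, set $U\gets\rho$ and $n\gets n_0$. Otherwise set $n\gets2n$.

**Theorem 1.** *Let Assumption 1 hold, let $m\ge1$ satisfy $\sigma>0$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, OVFA has*
$$\mathrm{Reg}(T)\le K_0\,B\,(CT)^{\frac m{m+1}}\Big(\frac{A\ln(2NT/\delta)}{\sigma}\Big)^{\frac1{m+1}},$$
*where $K_0$ is an absolute constant. In particular, if $\theta\le1/(2A)$, then $m=1$ gives regret $O\big(B\sqrt{CAT\ln(NT/\delta)}\big)$.*

Our main result is that the resulting exponent is exact for every family of laws.

**Theorem 2.** *Fix $A\ge2$ and a nonempty family $\mathcal P$. Let $\theta=\theta(\mathcal P)$ and $\beta=\max\{1/2,\ \ln A/\ln(A/\theta)\}$, with $\beta=1/2$ if $\theta=0$. If $N_T\ge4AT$ and $\ln N_T=T^{o(1)}$, then*
$$\mathfrak R(\mathcal P,T,N_T)=T^{\beta+o(1)}\qquad\text{as }T\to\infty.$$
*The lower bound holds even for MDPs with a realizable class.*

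For $\theta(\mathcal P)<1$, Theorem 1 reaches average regret $\epsilon$ in $\mathrm{poly}(1/\epsilon,\ln N)$ steps. For $\theta(\mathcal P)=1$, Theorem 2 rules this out.

## 5 Earning a Given Target with an Auction

This section studies one run of Algorithm 1, with time counted from the start of the run.

### 5.1 Warm up: The Cost of Changing Hands

Two quantities drive the analysis:
$$G_t:=\langle p_t,\ x_t\,u_t(\cdot,s_t)\rangle,\qquad y_t(s):=\langle p_t,\ x_t\,u_{t+1}(\cdot,s)\rangle.$$
The *margin* $G_t$ is the amount by which the winners bid above the price. The *forgone surplus* $y_t(s)$ is the amount by which the same winners would exceed the next price if the next state were $s$. Both $G_t$ and the function $y_t$ are determined by $h_t$.

**Lemma 3.** *For every $t$,*
$$\langle p_t,x_t\Delta_t\rangle\le r_t-\rho+\tau_{t+1}(s_{t+1})-\tau_t(s_t)+y_t(s_{t+1})-G_t+\kappa\|x_t\|_\infty.$$

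*Proof.* Every winner satisfies
$$V_f(s_t)=c_t(f)+\tau_t(s_t)+u_t(f,s_t),\qquad V_f(s_{t+1})\le c_{t+1}(f)+\tau_{t+1}(s_{t+1})+u_{t+1}(f,s_{t+1}).$$
Handicaps are nonnegative, so $c_{t+1}-c_t\le\kappa\|x_t\|_\infty$. Subtract and average under $p_tx_t$. ∎

The left side, multiplied by $\eta$, is the first-order change in the logarithm of the total unnormalized weight. Its sum cannot be very negative, because $f^\star$ keeps its weight when $\rho\le\rho^\star$. The prices telescope. So the learner can fall far behind the target only if forgone surplus exceeds the margins.

### 5.2 The Full Analysis

**Proposition 4.** *Let Assumption 1 hold and let $\rho\le\rho^\star$. With probability at least $1-\delta/T$, Auction$(\rho,\varepsilon)$ satisfies*
$$\sum_{t\le n}(\rho-r_t)\le\varepsilon n+\Gamma/\varepsilon^m\qquad\text{for all }n\ge1.$$

We first bound the quantities that the algorithm maintains. We then control the two terms of Eq. (1) for $y=y_t$.

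#### 5.2.1 Boundedness

Write
$$z_t=\eta x_t\Delta_t,\qquad Z_t=\Big\langle p_t,\frac1{1-z_t}\Big\rangle,\qquad Y_t=\sum_{\text{winners }f}p_t(f)\,u_t(f,s_t)^m.$$
By the definition of $G_t$, every winner has stake
$$x_t(f)=\frac{G_t}{Y_t}\,u_t(f,s_t)^{m-1}. \tag{3}$$

For any weights $p$ and handicaps $c\ge0$, the corresponding price satisfies
$$-\langle p,c\rangle-\lambda\le\tau\le B. \tag{4}$$
The lower bound follows from $\lambda=\langle p,u^m\rangle^{1/m}\ge\langle p,u\rangle\ge-\langle p,c\rangle-\tau$. The upper bound holds because some surplus is positive.

**Lemma 5.** *For every $t$:*

*(a) $0\le c_t\le L$, $\ \langle p_t,c_t\rangle\le B+\kappa$, $\ -2B\le\tau_t\le B$, and $u_t\le3B$.*

*(b) $Y_t\ge(1-\sigma/4)\lambda^m/A$ and $\kappa\|x_t\|_\infty\le\sigma G_t/4$.*

*(c) $|z_t|\le\sigma/16$, and $\ (1-\frac\sigma4)\,p_t\le p_{t+1}\le\big(1+\frac{\kappa(1+x_t)}{2L}\big)p_t$.*

*Proof.* We use induction with the hypothesis
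$$0\le c_t\le L,\quad\langle p_{t-1},c_t\rangle\le B,\quad\langle p_t,c_t\rangle\le B+\kappa,\quad p_t\ge(1-\sigma/4)p_{t-1}.$$
It holds at $t=1$. Given the hypothesis at $t$, Eq. (4) yields (a).

We have $\langle p_t,u_t(\cdot,s_t)^m\rangle\ge(1-\sigma/4)\lambda^m$, and the chosen action carries at least a $1/A$ share. This bounds $Y_t$. Eq. (3) then gives $\|x_t\|_\infty\le2AL^{m-1}G_t/\lambda^m$, which proves (b).

Since $|\Delta_t|\le L$ and $G_t\le L$, we get $|z_t|\le\kappa x_t/(4L)\le\sigma/16$. The ratio $p_{t+1}/p_t=1/((1-z_t)Z_t)$ is therefore at least $\frac{1-\sigma/16}{1+\sigma/16}\ge1-\sigma/4$. By Jensen's inequality, $1/Z_t\le\langle p_t,1-z_t\rangle\le1+\kappa/(4L)$. Hence
$$\frac{p_{t+1}}{p_t}-1\le\frac{\kappa/(4L)+|z_t|}{1-|z_t|}\le\frac{\kappa(1+x_t)}{2L},$$
which proves (c).

It remains to bound the new handicaps. A winner has $c_t(f)<V_f(s_t)-\tau_t(s_t)\le3B$, and its handicap grows by at most $\sigma G_t/4\le B$. Other handicaps do not grow. So $0\le c_{t+1}\le L$. Also,
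$$\langle p_t,c_{t+1}\rangle\le(1-\alpha)(B+\kappa)+\kappa\le B.$$
Finally, (c) and $\langle p_t,1+x_t\rangle=2$ give $\langle p_{t+1},c_{t+1}\rangle\le B+\kappa$. ∎

#### 5.2.2 The Irregular Part of a Transition

The margin pays for the worst possible next state, provided that this state occurs with probability at most $\theta$. This step determines the exponent.

**Lemma 6.** $\ \theta\sup_sy_t(s)\le(1-3\sigma/4)\,G_t$.

*Proof.* By the definition of the price, $\langle p_t,u_{t+1}(\cdot,s)^m\rangle=\lambda^m$. Eq. (3), Hölder's inequality and Lemma 5(b) give
$$y_t(s)\le\frac{G_t}{Y_t}\,Y_t^{1-1/m}\lambda\le\frac{A^{1/m}}{1-\sigma/4}\,G_t.$$
Now use $\theta A^{1/m}=1-\sigma\le(1-\sigma/4)(1-3\sigma/4)$. ∎

#### 5.2.3 The Regular Part of a Transition

**Lemma 7.** *On every trajectory, for every $n$ and every $s\in\mathcal S$,*
$$\sum_{t\le n}y_t(s)\le12\lambda n+2\lambda L/\kappa.$$

**Technical Challenge & Proof Idea.** We need to bound $\sum_t\int y_t\,d\mu$, although $\mu$ is unknown and may charge states that are never visited. The lemma does so by treating each state separately. If $y_t(s)$ is large, the current winners are also top bidders at $s$. Raising their handicaps then lowers the top bids at $s$, whether or not $s$ is visited. The top bids are bounded and recover slowly, so this cannot happen often.

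*Proof.* Fix $s$, write $v(f)=V_f(s)$, and define
$$\Psi(p,c):=\min_{\tau\in\mathbb R}\Big\{\tau+\frac{\langle p,(v-c-\tau)_+^{m+1}\rangle}{(m+1)\lambda^m}\Big\}.$$
The objective is convex in $\tau$, and its derivative vanishes at the price for $(p,c)$.

Let $\tau=\tau_{t+1}(s)$, which is the minimizer for $(p_t,c_{t+1})$. Put $u=u_{t+1}(\cdot,s)$, $w=(u/\lambda)^m$ and $X_t=\langle p_t,x_tw\rangle$. Note that $\langle p_t,w\rangle=1$.

*Changing the handicaps.* By convexity, for every $\tau'$,
$$\frac{(v-c_t-\tau')_+^{m+1}}{(m+1)\lambda^m}\ge\frac{u^{m+1}}{(m+1)\lambda^m}+w\,(c_{t+1}-c_t+\tau-\tau').$$
Average under $p_t$, add $\tau'$, and minimize over $\tau'$. Since $\alpha c_t\le\alpha L=8\kappa$, this gives
$$\Psi(p_t,c_t)\ge\Psi(p_t,c_{t+1})+\langle p_t,w(\kappa x_t-\alpha c_t)\rangle\ge\Psi(p_t,c_{t+1})+\kappa X_t-8\kappa.$$

*Changing the weights.* Evaluate the objective for $(p_{t+1},c_{t+1})$ at the same $\tau$. By Lemma 5(c) and $u\le L$,
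$$\Psi(p_{t+1},c_{t+1})-\Psi(p_t,c_{t+1})\le\frac{\langle p_{t+1},wu\rangle-\langle p_t,wu\rangle}{m+1}\le\frac\kappa4(1+X_t).$$

Combining the two steps,
$$\tfrac34\kappa X_t\le\Psi(p_t,c_t)-\Psi(p_{t+1},c_{t+1})+\tfrac{33}4\kappa.$$
Taking $\tau=B$ shows $\Psi(p_1,c_1)\le B$. Since $\Psi$ is at least the corresponding price, Eq. (4) and Lemma 5(a) give $\Psi(p_{n+1},c_{n+1})\ge-3B$. Hence $\sum_{t\le n}X_t\le11n+2L/\kappa$.

Finally, $u=\lambda w^{1/m}\le\lambda(1+w)$, so $y_t(s)\le\lambda(1+X_t)$. ∎

#### 5.2.4 Proof of Proposition 4

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $2T/\delta$ with probability at most $\delta/(2T)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid h_t]$.

If $x_t(f^\star)>0$, then $a_t=\pi_{f^\star}(s_t)$, and so $\mathbb E_t\Delta_t(f^\star)\ge\rho^\star-\rho\ge0$. Thus $\prod_{t\le n}(1-z_t(f^\star))$ is a nonnegative supermartingale. Also,
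$$1\ge p_{n+1}(f^\star)=\frac1N\prod_{t\le n}\frac1{(1-z_t(f^\star))Z_t}.$$
With probability at least $1-\delta/(2T)$, it follows that for all $n$,
$$\sum_{t\le n}\ln Z_t\ge-\iota. \tag{5}$$

In the other direction, $\ln Z_t\le Z_t-1\le\langle p_t,z_t\rangle+2\langle p_t,z_t^2\rangle$. By Lemma 5(b),
$$\frac2\eta\langle p_t,z_t^2\rangle\le2\eta L^2\|x_t\|_\infty\le\frac{\sigma G_t}8.$$
Together with Lemmas 3 and 5(b), this gives
$$\frac{\ln Z_t}\eta\le r_t-\rho+\tau_{t+1}(s_{t+1})-\tau_t(s_t)+y_t(s_{t+1})-\Big(1-\frac{3\sigma}8\Big)G_t. \tag{6}$$

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{bX}\le e^{(b+b^2)\mathbb EX}$ for $b\in(0,1]$. Apply this conditionally to $y_t(s_{t+1})/L$ with $b=\sigma/4$, and use Ville's inequality. With probability at least $1-\delta/(2T)$, for all $n$,
$$\sum_{t\le n}y_t(s_{t+1})\le\Big(1+\frac\sigma4\Big)\sum_{t\le n}\mathbb E_t\,y_t(s_{t+1})+\frac{4L\iota}\sigma.$$
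By Eq. (1) and Lemmas 6 and 7,
$$\sum_{t\le n}\mathbb E_t\,y_t(s_{t+1})\le C\Big(12\lambda n+\frac{2\lambda L}\kappa\Big)+\Big(1-\frac{3\sigma}4\Big)\sum_{t\le n}G_t.$$
Since $(1+\sigma/4)(1-3\sigma/4)\le1-3\sigma/8$, the margin terms are absorbed by those in Eq. (6). Summing Eq. (6), and using Eq. (5) and $15C\lambda=\varepsilon$, we obtain
$$\sum_{t\le n}(\rho-r_t)\le\varepsilon n+\frac{4L^2\iota}\kappa+\frac{\varepsilon L}{6\kappa}+L+\frac{4L\iota}\sigma\le\varepsilon n+\frac{5L^2\iota}\kappa.$$
The last step uses $\iota\ge1$, $L\ge4$ and $\kappa\le\sigma L/16$. By the choice of parameters, $5L^2\iota/\kappa=\Gamma/\varepsilon^m$. ∎

## 6 Proofs of Theorems 1 and 2

### 6.1 Proof of Theorem 1

Since $\Gamma^{1/(m+1)}\le160\,B\,C^{m/(m+1)}(A\iota/\sigma)^{1/(m+1)}$, it suffices to show that
$$\mathrm{Reg}(T)\le2800\,\Gamma^{\frac1{m+1}}T^{\frac m{m+1}}.$$
This is immediate if $\rho^\star\le0$ or $T<\Gamma$, so assume neither holds.

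Only a run with a positive target can abort. Hence $U\in(0,1]$ throughout, and all targets lie in $[-1,1]$. There are at most $T$ runs. Proposition 4 applies to each, conditionally on the history at its start, and the abort threshold $\varepsilon n$ equals $\Gamma/\varepsilon^m$. So with probability at least $1-\delta$, no run with target at most $\rho^\star$ aborts. On this event $U\ge\rho^\star$ at all times.

Write $\varepsilon_n=(\Gamma/n)^{1/(m+1)}$ and $g_n=n\varepsilon_n\ge1$, and note that $g_{2n}\ge\sqrt2\,g_n$. By the abort rule, a run of nominal length $n$ has
$$\sum_t(U-r_t)\le2g_n+(g_n+1)\le4g_n.$$

Call a maximal sequence of runs with the same $U$ a *round*. Its *type* is the nominal length of its last run. By the geometric growth of $g_n$, a round of type $n$ has $\sum_t(U-r_t)\le14g_n$. If $n>n_0$, it lasts at least $n/2$ steps.

Every round except possibly the last ends in an abort, which lowers $U$ by $\varepsilon_n$. So among the aborted rounds of type $n$, all but the last 27 have $U-\rho^\star\ge28\varepsilon_n$. This inequality forces $n>n_0$, because $\varepsilon_{n_0}>1/2$. The regret of such a round is therefore at most
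$$14g_n-28\varepsilon_n\cdot n/2=0.$$

Thus at most 28 rounds of each type have positive regret, and each contributes at most $14g_n$. Every type is at most $2T$. Summing over types gives $\mathrm{Reg}(T)\le28\cdot14\cdot3.5\,g_{2T}$, which proves the claim. ∎

### 6.2 Proof of Theorem 2

For the lower bound, we need to show that $\mathcal P$ can send the state into any one of many disjoint regions with probability close to $\theta$.

**Lemma 8.** *Let $\theta=\theta(\mathcal P)>0$, $\zeta\in(0,\theta]$ and $M\ge2$. There are $P_1,\dots,P_M\in\mathcal P$ and disjoint measurable sets $E_1,\dots,E_M$ such that, for each $i$,*
$$|P_i(E_i)-\theta|\le\zeta,\qquad\sum_{j\ne i}P_i(E_j)\le\zeta.$$

*Proof.* Fix a finite measure $\omega$ with $P(E)\le\omega(E)+\theta+\zeta/2$ for all $P\in\mathcal P$ and all $E$. Let $n$ be large. By Definition 1, we can successively choose $P_i\in\mathcal P$ and sets $F_i$, for $i\le n$, with
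$$P_i(F_i)-\frac{2n}\zeta\sum_{j<i}P_j(F_i)\ge\theta-\frac\zeta2.$$
Then $P_j(F_i)\le\zeta/(2n)$ for $j<i$. The sets $E_i=F_i\setminus\bigcup_{l>i}F_l$ are disjoint and satisfy $P_i(E_i)\ge\theta-\zeta$.

Discard the at most $2\omega(\mathcal S)/\zeta$ indices with $\omega(E_i)>\zeta/2$. The remaining $n'$ indices have $P_i(E_i)\le\theta+\zeta$. Choose $M$ of them uniformly at random. Since $\sum_jP_i(E_j)\le1$, the expected sum of $P_i(E_j)$ over chosen pairs $i\ne j$ is at most $M^2/(n'-1)$. For large $n$ this is at most $\zeta$, so some choice works. ∎

**Upper bound.** If $\theta=1$, use $\mathrm{Reg}(T)\le T$. Otherwise fix $\beta'\in(\beta,1)$ and put $m=\beta'/(1-\beta')$. Then $m\ge1$ and $\theta A^{1/m}<1$. Choose $\theta'>\theta$ with $\theta'A^{1/m}<1$. Assumption 1 holds with $\theta'$ and some finite $C$. Theorem 1 with $\delta=1/T$ gives $\mathfrak R\le T^{\beta'+o(1)}$. Now let $\beta'\downarrow\beta$.

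**Lower bound for $\theta\le1/A$.** Draw all next states from one fixed $P\in\mathcal P$, and let the rewards form a Bernoulli bandit. The $A$ constant policies with $V_f=0$ form a realizable class. For $T\ge A$, every learner has expected regret at least $\sqrt{AT}/20$ on some Bernoulli bandit (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.3).

**Lower bound for $\theta>1/A$.** Put
$$k=\Big\lceil\frac{\ln(4T)}{\ln(A/\theta)}\Big\rceil,\qquad\zeta=\frac{\theta^k}{16(k+1)}.$$

*Construction.* Consider the tree whose nodes are the words of length at most $k$ over $\mathcal A$. Lemma 8 supplies a pair $(P_v,E_v)$ for every node $v$. For each non-root $v$, give the states in $E_v$ the label $v$. Label all other states as the root, and start in one of them.

At a non-leaf label $v$, action $a$ draws the next state from $P_{va}$. At a leaf, every action draws it from $P_{\rm root}$. For each leaf $\ell$, let $M_\ell$ be the MDP with reward $1/4$ at label $\ell$ and reward $0$ elsewhere.

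The labels form a finite MDP. Its kernel is within $2\zeta$ in total variation of the following *ideal* kernel. From a non-leaf $v$, it moves to $va$ with probability $\theta$ and to the root otherwise. From a leaf, it moves to the root.

*Realizability.* The root is reachable from every label under every policy, so the finite MDP is unichain. Its optimality equation therefore has a solution with gain $\rho_\ell\ge0$ and state-value function $V$ (Puterman, 1994, Section 8.4). Normalize $V({\rm root})=0$ and put $D=\max|V|$.

Replacing the kernel by the ideal one changes each equation by at most $4\zeta D$. By induction from the leaves, a node $v$ at height $j$ satisfies
$$\Big|V(v)-\frac{\theta^j}4\mathbf 1\{v\text{ is a prefix of }\ell\}+\rho_\ell\sum_{i=0}^j\theta^i\Big|\le4\zeta D(j+1)\le\frac{\theta^kD}4. \tag{7}$$
At the root, this gives $\rho_\ell\sum_{i\le k}\theta^i\le(1+D)/4$. Eq. (7) then gives $D\le1/4+D/2$, so $D\le1/2$. Using Eq. (7) at the root again,
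$$\rho_\ell\ge\frac{\theta^k}{8(k+1)}.$$
Let $\mathcal F$ contain, for each $\ell$, the optimal greedy policy and the function $V+1/2$. This class is realizable for every $M_\ell$, has $B=1$, and has size at most $A^k\le4AT$.

*Regret.* Run any learner with all rewards set to zero. For $j\ge1$,
$$\Pr(s_{t+1}\text{ has depth }j)\le\theta\Pr(s_t\text{ has depth }j-1)+2\zeta.$$
So each $s_t$ is a leaf with probability at most $\theta^k+2k\zeta\le2\theta^k$. Hence some leaf $\ell$ is visited within $T$ steps with probability at most $2T\theta^k/A^k\le1/2$.

That probability is the same in $M_\ell$, since the two interactions agree until the first visit. No reward is earned before this visit. By the optimality equation, at most $T\rho_\ell+1$ is earned in expectation from then on. Thus $\mathbb E\,\mathrm{Reg}(T)\ge(T\rho_\ell-1)/2$. Since $\theta^k\ge\theta(4T)^{\beta-1}$, this is $\Omega(T^\beta/\ln T)$. ∎

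## 7 Discussions and Conclusions

### 7.1 Application to Discounted Problems and Model Selection

Consider the discounted MDP of Xie and Jiang (2021), with rewards in $[0,1]$, $V_{\max}=1/(1-\gamma)$, initial distribution $d_0$, and expected discounted return $J$. Let $\mathcal F$ consist of $N$ candidate $Q$-functions with values in $[0,V_{\max}]$, for example the outputs of $N$ training runs. Let $\epsilon_{\mathcal F}=\min_f\|f-Q^\star\|_\infty$.

**Corollary 9.** *Suppose the laws $P(\cdot|s,a)$ satisfy Assumption 1 with $\theta\le1/(2A)$, and let $\epsilon\in(0,1)$. Using $\tilde O\big(CA\ln(2N)/(\epsilon^2(1-\gamma)^2)\big)$ transitions from episodes started at $d_0$, one can output a history-dependent policy $\hat\pi$ with*
$$J(\pi^\star)-\mathbb EJ(\hat\pi)\le\frac{2\epsilon_{\mathcal F}}{1-\gamma}+\epsilon V_{\max}.$$

The proof is in Appendix A. The first term is the classical guarantee for acting greedily on the best candidate when its identity is known (Singh and Yee, 1994). The corresponding term for BVFT has an extra factor of order at least $\sqrt{CA}/(1-\gamma)$. The two results use different kinds of access, and ours does not improve the batch guarantee.

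### 7.2 On the Assumption

Theorem 2 classifies assumptions that constrain each next-state law separately, as pushforward concentrability does. An environment with $\theta=1$ may still be learnable because of relations among its transitions, or because of structure in $\mathcal F$.

In the square-root regime with $B=1$, Theorem 1 is tight in its other parameters, up to the factor $T/\delta$ inside the logarithm. The proof is in Appendix B.

**Proposition 10.** *Let $C,A\ge3$ be integers, $N\ge(CA)^9$ and $T\ge C^3A\ln N$. There is a class with $|\mathcal F|\le N$ and $B=1$ such that every learner has expected regret $\Omega(\sqrt{CAT\ln N})$ on some MDP that the class realizes and that satisfies Assumption 1 with $(C,0)$.*

### 7.3 Conclusions

Three questions remain open.

- Doeblin's condition also has a multi-step form, which covers delays and stacked observations. What is the exponent in that case?
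- Can the factor $B$ in the square-root regime be reduced to $\sqrt B$, as in tabular problems?
- Can the auction be implemented with an optimization oracle for $\mathcal F$, at the same exponent?

## Appendix A: Proof of Corollary 9

After each step, end the episode with probability $1-\gamma$ and draw the next state from $d_0$. The resulting MDP satisfies Assumption 1 with the same $(C,\theta)$, because the measure $\gamma C\mu+(1-\gamma)d_0$ has mass at most $C$. The discounted $Q^\star$ solves its average-reward optimality equation with gain $(1-\gamma)J(\pi^\star)$. By Eq. (2),
$$\rho^\star\ge\rho^\circ:=(1-\gamma)J(\pi^\star)-2\epsilon_{\mathcal F}.$$
We may assume $\rho^\circ\ge0$, since otherwise the claim is trivial.

Fix $n$ and put $T=\lceil nV_{\max}\rceil$. Run OVFA with $m=1$, $B=V_{\max}$ and $\delta=1/T$. After step $T$, define its behavior to be a fixed action, so that no further data are needed. Given the past, its behavior in episode $i$ is a history-dependent policy $\pi_i$, and the expected reward of that episode is $J(\pi_i)$. Output $\pi_i$ for a uniformly random $i\le n$.

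The total length $T_n$ of $n$ episodes has mean $nV_{\max}$ and standard deviation at most $\sqrt n\,V_{\max}$. Hence
$$n\,\mathbb EJ(\hat\pi)=\mathbb E\sum_{t\le T_n}r_t\ge T\rho^\circ-\mathbb E\,\mathrm{Reg}(T)-\big(1+\sqrt n\,V_{\max}\big).$$
Divide by $n$ and apply Theorem 1:
$$J(\pi^\star)-\mathbb EJ(\hat\pi)\le\frac{2\epsilon_{\mathcal F}}{1-\gamma}+V_{\max}\cdot\tilde O\Big(V_{\max}\sqrt{CA\ln(2N)/T}\Big).$$
The stated number of transitions makes the last term at most $\epsilon V_{\max}$. ∎

## Appendix B: Proof of Proposition 10

Put
$$K=A-1,\qquad M=\lfloor N/C\rfloor,\qquad b=\frac{16T}{CK},\qquad\epsilon^2=\frac{\ln M}{16b}.$$
Then $M\ge(CK)^8$, $\ln M\ge\frac12\ln N$, $b\ge1$ and $\epsilon\le1/(16C)$.

**Construction.** A state is a pair $(j,o)$, with a site $j\in\mathbb Z_C$ and a context $o\in[K]^M$. The context is drawn afresh and uniformly at every step. One action moves from site $j$ to $j+1$. The other $K$ actions are *arms* and keep the site. Assumption 1 holds with $(C,0)$ and uniform $\mu$.

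In model $(i,g)\in\mathbb Z_C\times[M]$, the reward is Bernoulli with mean $\frac12+\epsilon\xi_t$, where
$$\xi_t=\mathbf 1\{j_t=i,\ a_t\text{ is an arm}\}\,\big(\mathbf 1\{a_t=o_t(g)\}-1/K\big).$$
Call step $t$ *good* if $j_t=i$ and $a_t=o_t(g)$.

Let $\epsilon'=\epsilon(1-1/K)$. The optimality equation holds with gain $\frac12+\epsilon'$ and $V(j,o)=1-\epsilon'((i-j)\bmod C)\in[0,1]$. So a class of $CM\le N$ hypotheses realizes all the models. Each step that is not good costs at least $\epsilon'\ge\epsilon/2$ in expectation.

**Truncation.** Let $I_t=\mathbf 1\{\sum_{l<t}\xi_l^2<b\}$ and $\tilde\xi_t=I_t\xi_t$. The *truncated* model uses $\tilde\xi_t$ in place of $\xi_t$. Let $\mathbb E_0$ refer to the null model, in which all rewards have mean $1/2$. With $\chi_t=2r_t-1$, the likelihood ratio of the truncated model to the null model is
$$\Lambda_t(i,g)=\prod_{l\le t}(1+2\epsilon\tilde\xi_l\chi_l).$$
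Under the null model, $\Lambda_t^2/\prod_{l\le t}(1+4\epsilon^2\tilde\xi_l^2)$ is a martingale. Since $\sum_l\tilde\xi_l^2\le b+1$, we get $\mathbb E_0\Lambda_t^2\le e^{4\epsilon^2(b+1)}\le\sqrt M$.

**The special site stays hidden.** Put
$$D_t=\frac1M\sum_g\Lambda_{t-1}(j_t,g)\,\tilde\xi_t(j_t,g),\qquad\bar\Lambda_t(i)=\frac1M\sum_g\Lambda_t(i,g).$$
Bound $D_t^2$ by the sum of its values over the $K$ possible arms. The coordinates of $o_t$ are independent of each other and of the past, so
$$\mathbb E_0D_t^2\le\frac1{M^2}\sum_{i,g}\mathbb E_0\Lambda_{t-1}(i,g)^2\le\frac C{\sqrt M}\le\frac1{K^2}.$$
The martingale $\bar\Lambda_t(i)$ has increments $2\epsilon\chi_tD_t\mathbf 1\{j_t=i\}$. Therefore
$$\sum_i\mathbb E_0(\bar\Lambda_t(i)-1)^2\le\frac{4\epsilon^2TC}{\sqrt M}=\frac{C^2K\ln M}{64\sqrt M}\le1,$$
and so $\mathbb E_0\bar\Lambda_{t-1}(j_t)\le2$.

**Counting good steps.** Draw $(i,g)$ uniformly and run the truncated model. A change of measure gives
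$$\Pr(j_t=i)=\frac{\mathbb E_0\bar\Lambda_{t-1}(j_t)}C\le\frac2C,\qquad\mathbb E\tilde\xi_t=\frac{\mathbb E_0D_t}C\le\frac1{CK}.$$
We also have
$$I_t\mathbf 1\{t\text{ good}\}\le\tilde\xi_t+\frac{\mathbf 1\{j_t=i\}}K,\qquad\tilde\xi_t^2\le I_t\mathbf 1\{t\text{ good}\}+\frac{\mathbf 1\{j_t=i\}}{K^2}.$$
So the two left sides have means at most $3/(CK)$ and $4/(CK)$. By Markov's inequality, truncation occurs within $T$ steps with probability at most $1/4$.

Until truncation, the original and truncated models agree. The expected number of good steps in the original model is thus at most $3T/(CK)+T/4\le3T/4$. The average regret over the models is at least $\epsilon T/8=\sqrt{CKT\ln M}/128$. ∎
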